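# Tradeoffs in Streaming Binary Classification When Frauds Choose Their Arrival Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Alerting systems ration a daily budget of manual inspections, and their thresholds are usually designed for frauds that arrive at random. We let the fraudsters choose when to act. Against one such fraudster, the standard static and dynamic thresholds lose a constant fraction of their detection rate. We solve this game exactly for every concave ROC curve, budget and arrival rate. The optimal policy is the classical dynamic-threshold algorithm, run on an explicit transform of the classifier score.

We then determine the loss relative to batch processing when the frauds are coordinated. Suppose there are on average $\Lambda$ legitimate transactions and $1\le m\le\Lambda$ frauds, and the ROC curve is smooth and curved at the operating point. The optimal loss is of order $(\log\Lambda+\sqrt{m\log(e\Lambda/m)})/\Lambda$. If the fraudsters also know their own scores, the term $\log\Lambda$ becomes $\Lambda^{1/3}$.

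## 1 Introduction

A fraud detection system scores each transaction and must decide at once whether to spend an inspection on it. Hassanzadeh, Dervovic, Assefa, Reddy and Veloso [1] studied the resulting tradeoff between detection rate and inspection capacity. They found that the dynamic thresholds of Albright [2] come very close to batch processing, which sees the whole day before selecting.

Their model makes frauds follow the same Poisson clock as other transactions. Yet a fraudster can easily control the time of submission, and under a hard budget some times are safer than others. Batch processing is unaffected by timing. We ask how closely a real-time method can approach it once the timing of frauds is unrestricted.

**Contributions.**

- We show that the static and dynamic thresholds of [1] both lose a constant fraction of their detection rate against a single late fraud (Theorem 1).
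- We give the exact value and a saddle point of the game against one fraudster. The optimal inspector keeps Albright's algorithm and changes only its input score (Theorem 2).
- We construct policies that are immune to timing even when the fraudster knows his score. They give a sharp guarantee for all concave ROC curves, expressed by Erlang's loss formula (Theorem 3).
- We prove matching upper and lower bounds on the distance to batch processing, from one fraud up to balanced classes. Against one fraudster who does not know his score, immunity to timing is free even in the leading constant of this distance (Theorem 4).

## 2 Related Work

With random arrivals, the selection task is the multi-secretary problem. Its regret is logarithmic for regular score distributions [3, 4] and can be larger otherwise [5, 6]. These results do not allow the valuable items to choose their arrival times.

Inspection games, beginning with Dresher [7], let a violator choose when to act; see also [8]. We borrow from them the principle of keeping the violator indifferent. In those models the inspector chooses the periods to inspect, whereas our budget is consumed by a random stream of false alarms. Li and Vorobeychik [9] study evasion of a classifier under a static inspection budget. Yan et al. [10] study online auditing with warnings.

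Equal treatment of arrival positions has been studied for secretary problems [11] and prophet inequalities [12]. Our guarantees hold at all stopping times. The Erlang constant also arises for reusable resources [13] and stationary contention resolution [14]. The balance behind our cube-root rate, between steady decisions and unused capacity, has analogues in queue pricing [15] and fair allocation [16]. To our knowledge, the exact solution in Theorem 2 and the strategic rates in Theorem 4 are new.

## 3 Problem Formulation

**Transaction Arrival Process.** Legitimate transactions follow a non-homogeneous Poisson process. We measure time by its cumulative rate, so that it has rate one on $[0,\Lambda]$. We write $s=\Lambda-t$ for the remaining time.

Each score is replaced by its upper quantile $U$ among legitimate transactions, with ties broken at random. Thus $U$ is uniform for a legitimate transaction, and small values are suspicious. The ROC curve is $R(u)=\mathbb P(U\le u\mid\text{fraud})$. We assume that $R$ is continuous and concave, with $R(0)=0$. Concavity holds when scores are ordered by likelihood ratio. Let $Q(y)=\min\{u:R(u)\ge y\}$, which is convex.

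The inspector has $n$ inspections, and each reveals a label. A *policy* uses the observed past to choose the probability $p_t(u)$ of inspecting an arrival with quantile $u$ at time $t$. This probability is zero once the remaining budget $J_t$ is zero. The current false-alarm rate and detection probability are

$$\theta_t=\int_0^1p_t(u)\,du,\qquad D_t=\int_0^1p_t(u)R'(u)\,du\le R(\theta_t).\tag{1}$$

The inequality holds because $R'$ is nonincreasing. It is an equality for threshold rules.

### 3.1 Objective

Fraudsters know the policy and observe the entire past, including the remaining budget. Each fraud is submitted at a possibly randomized stopping time in $[0,\Lambda]$ that almost surely differs from the legitimate arrival times. Simultaneous frauds are processed one by one.

A *blind* fraudster's quantile is drawn at submission. An *aware* fraudster knows it from time zero. We consider two populations.

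- A *lone* fraudster submits one fraud. The detection rate is the probability that it is inspected. We denote this case by $m=0$.
- A *ring* controls $M\sim\mathrm{Poisson}(m)$ frauds and privately knows $M$. The detection rate is the expected number of inspected frauds divided by $m$. This is the model of [1] with the fraud times made strategic.

Let $\Psi_{\rm blind}(m)\ge\Psi_{\rm aware}(m)$ be the best detection rates that a policy can guarantee. Let $\Psi_{\rm pas}$ be the best rate against one passive fraud, which arrives at a uniform time. We parametrize the budget by a capacity $k\in(0,1)$ through

$$n=k\Lambda+mR(k).$$

### 3.2 Inspection Sampling Methods

**Static Thresholds.** Inspect whenever $U\le k$ and budget remains.

**Dynamic Thresholds.** Give each transaction a value $w(U)\ge0$, normalized so that $\int_0^1w=1$. Set $\phi(\alpha)=\int_0^1(w(u)-\alpha)^+du$ and solve the Lipschitz system

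$$\alpha_j'(s)=\phi(\alpha_j(s))-\phi(\alpha_{j-1}(s)),\qquad\alpha_j(0)=0,\qquad\phi(\alpha_0):=0.\tag{2}$$

With $j\ge1$ inspections left, inspect if $w(U)>\alpha_j(s)$. By Albright's theorem [2], this rule maximizes the expected total value collected from the Poisson stream, and the maximum is $V_n(s)=\sum_{j\le n}\alpha_j(s)$. Calibrated scores correspond to $w=R'$.

**Batch Processing.** Inspect the $n$ smallest quantiles at the end of the day. Its detection rate $\Psi_{\rm BP}(m)$ does not depend on timing.

## 4 Detection Rate-Inspection Capacity Tradeoff

Call $k$ *regular* if, for some $a,b>0$,

$$R(u)=R(k)+a(u-k)-\tfrac b2(u-k)^2+o\big((u-k)^2\big).$$

Asymptotic statements keep $R$ and $k$ fixed and let $\Lambda\to\infty$.

### 4.1 Static and Dynamic Thresholds

**Theorem 1.** Let $k$ be regular, and let a lone fraudster act at time $\Lambda$. The static threshold detects him with probability $R(k)/2+o(1)$. Calibrated dynamic thresholds detect him with probability at most $R(k)-ak+o(1)$.

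*Proof.* See Appendix B.

### 4.2 Rescored Dynamic Thresholds

**Theorem 2.** For every $R$, $n\ge1$ and $\Lambda>0$, the dynamic thresholds (2) computed from the score

$$w(u)=\int_u^1\frac{R'(x)}{x}\,dx\tag{3}$$

are optimal against a lone blind fraudster. The functions $v_j=\phi(\alpha_j)$ satisfy

$$v_j'=-Q(v_j)\,(v_j-v_{j-1}),\qquad v_j(0)=1,\qquad v_0\equiv0,\tag{4}$$

and $\Psi_{\rm blind}(0)=v_n(\Lambda)$. More precisely:

1. Under this policy, every attack time is detected with probability exactly $v_n(\Lambda)$.
2. Suppose the fraudster attacks at hazard rate $Q'(v_j)(v_j-v_{j-1})$ while $j\ge1$ inspections remain, and at time $\Lambda$ if he has not attacked before. Then no policy detects him with probability above $v_n(\Lambda)$.

Here $Q'$ is the right derivative.

*Proof.* See Appendix C.

The theorem also identifies when the model of [1] is self-consistent. Let the Poisson stream include the other frauds, and take quantiles in this mixed stream. Each fraudster then faces the lone game. Hence $v_n(\Lambda)$ is the largest detection rate among policies under which no single blind fraudster gains by leaving the Poisson schedule.

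### 4.3 Randomized Thresholds

An aware fraudster can fit his timing to his score. To prevent this, we make the inspection probability of every quantile a martingale. Write

$$B(n,x)=\frac{x^n/n!}{\sum_{i=0}^nx^i/i!}$$

for Erlang's loss formula.

**Theorem 3.** Let $\pi$ be a positive probability vector on $\{0,\dots,n\}$. Set $\vartheta_0=0$ and suppose that

$$\vartheta_z:=\frac{(n-z+1)\,\pi(z-1)}{\Lambda\,\pi(z)}\le1,\qquad1\le z\le n.$$

There is a policy that inspects only quantiles below $\max_z\vartheta_z$ and detects every lone aware fraudster with probability exactly $\sum_z\pi(z)R(\vartheta_z)$. Consequently, for every $x\in(0,1]$,

$$\Psi_{\rm blind}(0)\ge\Psi_{\rm aware}(0)\ge\big(1-B(n,x\Lambda)\big)R(x).\tag{5}$$

Both inequalities are equalities when $R(u)=\min\{u/x,1\}$.

*Proof.* See Appendix D.

Taking $x=k$ shows that $1-B(n,n)$ is exactly the fraction of $R(k)$ that can be guaranteed for all curves $R$.

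### 4.4 Distance to Batch Processing

**Theorem 4.** Let $k$ be regular, and let $m=0$ or $1\le m\le\Lambda$. Put $L=\log(e\Lambda/m)$, with $L=\log\Lambda$ when $m=0$. Uniformly in $m$,

$$R(k)-\Psi_{\rm BP}(m)=O(1/\Lambda),$$

$$R(k)-\Psi_{\rm blind}(m)=\Theta\!\left(\frac{\log\Lambda+\sqrt{mL}}{\Lambda}\right),\qquad R(k)-\Psi_{\rm aware}(m)=\Theta\!\left(\frac{\Lambda^{1/3}+\sqrt{mL}}{\Lambda}\right).$$

Moreover, for $m=0$, both $\Psi_{\rm blind}(0)$ and $\Psi_{\rm pas}$ equal

$$R(k)-\Big(\frac{bk}{2}+o(1)\Big)\frac{\log\Lambda}{\Lambda}.$$

*Proof.* See Appendices E and F.

The logarithmic term is the cost of deciding in real time. The cube-root term appears when fraudsters can compute their own scores. The term $\sqrt{mL}$ is the cost of guarding against frauds that a ring has held back. Against a ring, the policies of Theorems 2 and 3 are used with a cap on the threshold and a reserve that pays for confirmed frauds.

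## 5 Examples

**Random Sampling.** For a classifier with no skill, $R(u)=u$. The score (3) is $\log(1/u)$, and the value of the lone game is $1-B(n,\Lambda)$.

**End-to-End Upper Bound.** In the mixed stream of Section 4.2 with fraud rate $\beta$, every classifier has $R(u)\le\min\{u/\beta,1\}$. Raising $R$ improves every threshold policy. By Theorems 2 and 3, the best self-consistent detection rate is therefore at most $1-B(n,\beta\Lambda)$, with equality for a perfect classifier. This sharpens the bound $\min\{k/\beta,1\}$ of [1] for such policies. With 112 frauds per day, as in the data of [1], and 112 inspections, it equals about $0.93$.

## 6 Conclusions

Real-time inspection can approach batch processing without any assumption on when frauds arrive, provided the policy is designed for it. Against a lone blind fraudster, a monotone change of score is exactly optimal. Knowledge of scores and coordination add costs whose orders we have determined. The leading constants of these two costs remain open.

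## Appendix A: Poisson Facts and Notation

Let $N_0(t)$ count inspected legitimate transactions, and write $N_0=N_0(\Lambda)$. The process $\xi_t=N_0(t)-\int_0^t\theta$ is a martingale with predictable variation $\int_0^t\theta$.

For $X\sim\mathrm{Poisson}(\mu)$ we use the following standard estimates. The first three follow from Stirling's formula, and the last from the moment generating function.

- **(P1)** $\inf_x\mathbb E|X-x|\ge c\sqrt\mu$ for $\mu\ge1$.
- **(P2)** $\mathbb P(X\ge\mu+y\sqrt\mu)\ge c_1e^{-3y^2}$ for $\mu\ge1$ and $y\ge0$, with $c_1>0$ absolute.
- **(P3)** $B(j,j)\sim\sqrt{2/(\pi j)}$. Also, $B(j,x)$ increases in $x$.
- **(P4)** $\mathbb E(X-\mu-y)^+\le\lambda^{-1}e^{\lambda^2\mu-\lambda y}$ for $0<\lambda\le1$.

For regular $k$, extend $R$ by the value 1 beyond $u=1$, and put

$$\ell(u)=R(k)+a(u-k)-R(u).$$

This function is convex and nonnegative. Regularity and convexity give

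$$\ell(u)\le C(u-k)^2\quad(u\ge0),\qquad|R'(u)-a|\ge c|u-k|\quad(0<u<1),\tag{6}$$

and $\ell(0)=R(k)-ak>0$. Constants $c,C$ never depend on $\Lambda$ or $m$.

## Appendix B: Proof of Theorem 1

For a value function $w$, define $v_j=\phi(\alpha_j)$ and $\Delta_j=v_j-v_{j-1}$. Let $u_j$ be the measure of $\{u:w(u)>\alpha_j\}$. Set $v_0=u_0=\Delta_0=0$.

**Lemma 1.** We have $v_j'=-u_j\Delta_j$ almost everywhere, and $\Delta_j\ge0$. If $w$ is unbounded, then $v_j(s)<1$ for $s>0$. Under any policy, $W_t=v_{J_t}(\Lambda-t)$ has drift

$$\big(u_{J_t}(s)-\theta_t\big)\Delta_{J_t}(s).\tag{7}$$

In particular, $W$ is a martingale under the dynamic thresholds.

*Proof.* The right derivative of $\phi$ at $\alpha_j$ is $-u_j$, and $\alpha_j'=\Delta_j$. This gives the first identity. Hence

$$\Delta_j'=-u_j\Delta_j+u_{j-1}\Delta_{j-1},\qquad\Delta_j(0)=\mathbf 1\{j=1\}.$$

Induction gives $\Delta_j\ge0$. If $w$ is unbounded, then $u_j>0$ for $j\ge1$, so $\Delta_j(s)>0$ and $v_j(s)<1$ for $s>0$. Finally, $W$ increases at speed $u_j\Delta_j$ between inspections and drops by $\Delta_j$ at rate $\theta_t$. ∎

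The static threshold detects a fraud at time $\Lambda$ with probability $R(k)\,\mathbb P(\mathrm{Poisson}(n)<n)$, which tends to $R(k)/2$.

For dynamic thresholds, $W_\Lambda=\mathbf 1\{J_\Lambda\ge1\}$. By Lemma 1 and (2), the probability that any budget remains is $v_n(\Lambda)=V_n'(\Lambda)$, and $V_n$ is concave.

Take $w=R'$. By (1) and Jensen's inequality, $V_n(\Lambda)\le\Lambda R(k)$. For $k<x<1$, the static threshold $k/x$ gives $V_n(x\Lambda)\ge(1-o(1))\,x\Lambda R(k/x)$. Concavity yields

$$\limsup V_n'(\Lambda)\le\frac{R(k)-xR(k/x)}{1-x}.$$

The right side tends to $R(k)-ak$ as $x\uparrow1$. ∎

## Appendix C: Proof of Theorem 2

The function (3) is continuous, unbounded near zero, strictly decreasing on $(0,Q(1)]$, and zero afterwards. For $\alpha\ge0$, the set $\{w>\alpha\}$ is therefore an interval $(0,u)$ with $u\le Q(1)$ and $w(u)=\alpha$. By Fubini's theorem,

$$\phi(\alpha)=\int_0^u\!\int_y^u\frac{R'(x)}x\,dx\,dy=R(u).$$

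In particular $\int w=1$. Since $\alpha_j\ge0$, we get $v_j=R(u_j)$ and $u_j=Q(v_j)$. Lemma 1 now gives (4).

**Part 1.** Under this policy, $D_t=W_{t-}$. An attack time $\sigma$ is almost surely not a jump time of $W$. Optional stopping gives $\mathbb ED_\sigma=W_0=v_n(\Lambda)$.

**Part 2.** Fix any policy and run it on the legitimate stream. Write $\Delta=\Delta_{J_t}(s)$, and let

$$h_t=Q'(W_t)\Delta,\qquad S_t=\exp\Big(-\int_0^th\Big).$$

By Lemma 1, $h$ is bounded on compact subsets of $[0,\Lambda)$. By (7), the bounded process $S_tW_t+\int_0^tShD$ has drift

$$S_t\Delta\,\big[Q(W_t)+Q'(W_t)(D_t-W_t)-\theta_t\big]\le S_t\Delta\,\big[Q(D_t)-\theta_t\big]\le0.$$

The two inequalities use convexity of $Q$ and (1). Let $t\uparrow\Lambda$. Since $D_\Lambda\le\mathbf 1\{J_{\Lambda-}\ge1\}=W_{\Lambda-}$, the detection probability satisfies

$$\mathbb E\Big[\int_0^\Lambda ShD\,dt+S_\Lambda D_\Lambda\Big]\le W_0=v_n(\Lambda).\qquad∎$$

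## Appendix D: Proof of Theorem 3

We use a Doob transform of the Poisson process. Let $\omega_z=\pi(z)(n-z)!/\Lambda^{n-z}$ and $\omega_{-1}=0$, so that $\vartheta_z=\omega_{z-1}/\omega_z$. Define $H_{-1}=0$ and

$$H_j(s)=\sum_{z=0}^j\frac{\omega_zs^{j-z}}{(j-z)!},\qquad\pi_{j,s}(z)=\frac{\omega_zs^{j-z}}{(j-z)!\,H_j(s)}\quad(0\le z\le j).$$

Then $\pi_{n,\Lambda}=\pi$. At each arrival in state $(j,s)$, draw a fresh $z\sim\pi_{j,s}$ and inspect if $U<\vartheta_z$. Nothing is inspected when $j=0$. The false-alarm rate is

$$\sum_z\pi_{j,s}(z)\vartheta_z=H_{j-1}(s)/H_j(s).$$

Since $H_j'=H_{j-1}$, the quotient rule gives

$$\partial_s\pi_{j,s}(z)=\frac{H_{j-1}(s)}{H_j(s)}\big(\pi_{j-1,s}(z)-\pi_{j,s}(z)\big).\tag{8}$$

Thus each $\pi_{J_t,\Lambda-t}(z)$ is a martingale. So is the inspection probability of each fixed quantile. Condition on the fraudster's quantile and apply optional stopping to obtain the detection probability $\sum_z\pi(z)R(\vartheta_z)$.

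For (5), take $\pi(z)\propto(x\Lambda)^{n-z}/(n-z)!$. Then $\vartheta_z=x$ for $z\ge1$, and $\pi_{j,s}(0)=B(j,xs)$.

If $R(u)=\min\{u/x,1\}$, then $Q(y)=xy$. By (8), the functions $1-B(j,xs)$ solve (4). The system is polynomial in this case, so its solution is unique. Theorem 2 gives equality in (5). ∎

## Appendix E: Proof of Theorem 4, Achievability

### E.1 Batch processing

Seen from a typical fraud, the other quantiles form a Poisson process with cumulative intensity $\Lambda u+mR(u)$. Hence $\Psi_{\rm BP}=\mathbb ER(X)$, where $X$ solves $\Lambda X+mR(X)=\Gamma$ and $\Gamma\sim\mathrm{Gamma}(n,1)$. We have

$$|X-k|\le|\Gamma-n|/\Lambda,\qquad\Gamma-n=(\Lambda+am)(X-k)-m\ell(X).$$

Taking expectations and using (6),

$$R(k)-\Psi_{\rm BP}=\frac{\Lambda}{\Lambda+am}\,\mathbb E\ell(X)=O(1/\Lambda).$$

### E.2 From one fraudster to a ring

For $m\ge1$ and a cap $\bar u\in[k,1]$, define the reserve

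$$\rho=\big\lceil mR(\bar u)+2\max\{L,\sqrt{mL}\}\big\rceil.\tag{9}$$

For $m=0$, let $\rho=0$. In both cases put $n'=n-\rho\le k\Lambda$.

Suppose a policy from Theorem 2 or 3 has budget $n'$, value $v$, and inspects only quantiles below $\bar u$. Run it while charging only false alarms to $n'$. Charge confirmed frauds to the reserve, and stop inspecting if the reserve runs out. This respects the total budget.

Ignore the stopping for a moment. The policy's state then depends only on the legitimate stream, so its martingales are unaffected by the ring. Each fraud is selected with probability $v$, conditionally on $M$. For the policy of Theorem 3, this holds for aware rings too.

The number of frauds selected is at most the number with $U\le\bar u$, which is $\mathrm{Poisson}(mR(\bar u))$. Apply (P4) with $\lambda=\min\{1,\sqrt{L/m}\}$. Stopping loses at most $\sqrt m\,e^{-L}$ frauds in expectation. The detection rate is therefore at least

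$$v-\sqrt m/\Lambda.\tag{10}$$

### E.3 Blind fraudsters

Fix $b'>b$ and let $r(u)=R(k)+a(u-k)-\frac{b'}2(u-k)^2$. Choose $\eta_0$ so small that $[k-3\eta_0,k+3\eta_0]\subset(k/2,1)$, and that on this interval $r\le R$ and both functions have slope at least $a/2$. Put

$$\gamma=\frac{b'(k+3\eta_0)}{2(a-3b'\eta_0)}.$$

**Lemma 2.** There are constants $A,A_1,C$ with the following property. Let $0<\eta\le\eta_0$ and $A/\eta^2\le s_0\le\Lambda$. Suppose that

$$x=\frac{n'-A_1\sqrt{s_0}-\gamma\log\Lambda}{\Lambda}$$

lies within $\eta_0$ of $k$. Then the lone blind game with budget $n'$ and curve $\tilde R(u)=R(\min\{u,x+2\eta\})$ has value at least

$$r(x)-Cs_0^{-1/2}e^{-\eta^2s_0/16}.$$

Theorems 2 and 3 apply to $\tilde R$ after division by $\tilde R(1)$. The resulting optimal policy inspects only quantiles below $x+2\eta$, so it has the same detection probability under $R$.

*Proof.* Start with the threshold

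$$\theta_t=(J_t-A_1\sqrt{s_0}-\gamma\log s)/s.$$

Let $T$ be the first time that $|\theta_t-x|\ge\eta$, which we call an exit, or that $s=s_0$. At $T$, switch to the optimal policy for $\tilde R$. Up to time $T$,

$$d\theta_t=\gamma s^{-2}dt-s^{-1}d\xi_t.$$

For large $A$ the jumps are at most $\eta$, so $\theta_t\in[x-2\eta,x+\eta]$. In particular $J_t>0$. The drift of $r(\theta_t)$ is $(\gamma r'(\theta_t)-b'\theta_t/2)/s^2\ge0$.

The total drift of $\theta$ is at most $\gamma/s_0\le\eta/2$. Its martingale part has jumps and predictable variation at most $1/s_0$. The exponential martingale inequality with parameter $\eta s_0/4$ gives

$$\mathbb P(\text{exit})\le2e^{-\eta^2s_0/16}.$$

At time $T$ we have $J_T\ge ks_0/2$. By (5) and (P3), the continuation value is at least $\tilde R(J_T/s)-C_1/\sqrt{s_0}$, where $C_1$ depends only on $k$. This is always at least $r(\theta_T)-C_1/\sqrt{s_0}$.

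Without an exit, $J_T/s\ge\theta_T+A_1/\sqrt{s_0}$. Choose $A_1=2C_1/a$ and $A\ge A_1^2$. Then $\theta_T+A_1/\sqrt{s_0}\le x+2\eta$, and the slope bound shows that the continuation value is at least $r(\theta_T)$.

For every attack time $\sigma$, optional stopping now gives

$$\mathbb ED_\sigma\ge\mathbb E\,r(\theta_{\sigma\wedge T})-\frac{C_1\,\mathbb P(\text{exit})}{\sqrt{s_0}}\ge r(x)-\frac{2C_1}{\sqrt{s_0}}e^{-\eta^2s_0/16}.\qquad∎$$

Choose

$$\eta=\eta_0\sqrt{L/(m+L)},\qquad s_0=\max\{A,16\}\,L/\eta^2,\qquad\bar u=k+2\eta.$$

Suppose first that $s_0\le\Lambda$. Since $m\eta\le\sqrt{mL}$ and $s_0=\Theta(m+L)$, (9) gives

$$0\le k-x=O\big((\log\Lambda+\sqrt{mL})/\Lambda\big).$$

The error term in Lemma 2 is $O((1+\sqrt m)/\Lambda)$. With (10), this proves the blind bound.

If $s_0>\Lambda$, then $m\ge c\Lambda$, and we use the static threshold. The number $X$ of transactions with $U\le k$ is $\mathrm{Poisson}(n)$. Whatever the timing, at most $(X-n)^+$ of them go uninspected. The loss is at most $\sqrt n/m=O(\sqrt m/\Lambda)$.

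For $m=0$ we have $k-x=(\gamma+o(1))\log\Lambda/\Lambda$, so the loss is at most $(a\gamma+o(1))\log\Lambda/\Lambda$. As $b'\downarrow b$ and $\eta_0\downarrow0$, the constant $a\gamma$ tends to $bk/2$.

### E.4 Aware fraudsters

Let $G=\Lambda^{1/3}+\sqrt m$, $\nu=\lceil\Lambda/G\rceil$ and $\bar u=k+\nu/\Lambda$. By (9), $k\Lambda-n'=O(L+\sqrt{mL})$. Apply Theorem 3 with budget $n'$ and

$$\pi(z)\propto\binom{z+2}{2}\binom{n'-z+\nu-1}{n'-z}.$$

This gives

$$\Lambda\vartheta_z=(n'+\nu-z)\frac z{z+2}\le\Lambda\bar u.$$

Let $Z\sim\pi$. The identity $\sum_z\binom{z+i}i\binom{n'-z+\nu-1}{n'-z}=\binom{n'+\nu+i}{n'}$, for $i=0,2,4$, yields

$$\mathbb E\frac2{(Z+1)(Z+2)}=\frac{(\nu+1)(\nu+2)}{(n'+\nu+1)(n'+\nu+2)},\qquad\mathbb EZ^2\le12(1+n'/\nu)^2=O(G^2).$$

Since $|\Lambda\vartheta_Z-n'|\le\nu+Z+2(n'+\nu)/(Z+2)$, we obtain

$$\mathbb E(\Lambda\vartheta_Z-n')^2=O(\nu^2+G^2).$$

The definition of $\vartheta_z$ also gives $\Lambda\,\mathbb E\vartheta_Z=n'-\mathbb EZ$. By (6),

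$$R(k)-\mathbb ER(\vartheta_Z)=a(k-\mathbb E\vartheta_Z)+\mathbb E\ell(\vartheta_Z)=O\Big(\frac{G+L+\sqrt{mL}}\Lambda+\frac1{G^2}\Big).$$

As $G^{-2}\le G/\Lambda$, (10) completes the proof. ∎

## Appendix F: Proof of Theorem 4, Converse

Fix a policy. We give three fraud strategies, none of which depends on the policy. In each case $R(k)-\varepsilon$ denotes the resulting detection rate. Intensities refer to the filtration of past arrivals, labels and inspections, which does not reveal $M$ in advance.

### F.1 Uniform times

Submit the frauds at independent uniform times, and let $Z=n-N_0\ge0$. By (1), the detection rate is at most $\Lambda^{-1}\mathbb E\int R(\theta_t)dt$. Since $\mathbb E\int\theta=n-\mathbb EZ$,

$$\Lambda\varepsilon\ge\mathcal R-am,\qquad\text{where }\mathcal R=a\,\mathbb EZ+\mathbb E\int_0^\Lambda\ell(\theta_t)\,dt.\tag{11}$$

Fix $0<b''<b$ and $0<k'<k$. By regularity and convexity, there is $\eta>0$ with $2b''\eta\le a$ such that

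$$\ell(\theta)\ge-b''y(\theta-k)-b''y^2/2\qquad(0\le\theta\le1,\ |y|\le2\eta).\tag{12}$$

Let $s_0=\log\Lambda$ and $Y_t=\int_0^{t\wedge T}s^{-1}d\xi$, where $T$ is the first time that $|Y|\ge\eta$ or $s=s_0$. For large $\Lambda$ we have $|Y|\le2\eta$. Set $I=\mathbb E\int_0^T\theta_t/s\,dt$. The martingale isometry and Fubini's theorem give

$$\mathbb E[Y_\Lambda\xi_\Lambda]=I=\int_0^\Lambda\mathbb EY_t^2\,dt.$$

Multiply the identity $\int(\theta_t-k)dt=n-k\Lambda-Z-\xi_\Lambda$ by $Y_\Lambda$ and take expectations:

$$\mathbb E\int(\theta_t-k)Y_t\,dt=-\mathbb E[ZY_\Lambda]-I.$$

Using (12) with $y=Y_t$, we conclude that

$$\mathcal R\ge\mathbb E[Z(a+b''Y_\Lambda)]+b''I/2\ge b''I/2.$$

For all $\theta\in[0,1]$ we have $\theta\ge k'-C'\ell(\theta)$, where $C'=k'/\ell(k')$. Also $\mathbb P(T<\Lambda-s_0)\le1/(\eta^2s_0)$ by Chebyshev's inequality. Hence

$$I\ge k'\Big(1-\frac1{\eta^2s_0}\Big)\log\frac\Lambda{s_0}-\frac{C'\mathcal R}{s_0}.$$

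Since $b''$ and $k'$ were arbitrary, $\mathcal R\ge(bk/2-o(1))\log\Lambda$.

For $m=0$ this bounds $\Psi_{\rm pas}$ from above. Together with E.3 and $\Psi_{\rm blind}(0)\le\Psi_{\rm pas}$, it proves the last statement of the theorem. By (11), it also gives $\Lambda\varepsilon\ge c\log\Lambda$ whenever $m\le m_0:=\frac{bk}{4a}\log\Lambda$. In this range $\sqrt{mL}=O(\log\Lambda)$, so the blind converse follows.

### F.2 Holding frauds back

Now let $m\ge m_0$, so that $L=O(m)$. Fix $0<c_0<\min\{a/(1+a),\,c_1/e\}$ and put $\delta=c_0m/\Lambda$. Let $K$ be the least integer with $\mathbb P(M>K)\le\delta$.

If $M\le K$, the ring sets $M'=M$. Otherwise it draws $M'$ from the law of $M$ given $M\le K$. It submits $M'$ frauds at independent uniform times and the rest at time $\Lambda$. Everything observed before $\Lambda$ is independent of the event $\{M>K\}$.

The early frauds form a Poisson process conditioned to have at most $K$ points. After $i$ of them, their intensity is

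$$\frac m\Lambda\cdot\frac{\mathbb P(\mathrm{Poisson}(ms/\Lambda)\le K-i-1)}{\mathbb P(\mathrm{Poisson}(ms/\Lambda)\le K-i)}\le\frac m\Lambda.$$

Also $\mathbb EM'=m(1-B(K,m))$.

Let $N_1$ count inspected early frauds, let $Z=n-N_0-N_1$, and put $\kappa=am/\Lambda$. Since $D_t\le\ell(0)+a\theta_t$,

$$\mathbb EN_1\le\ell(0)\,\mathbb EM'+\kappa\,\mathbb EN_0.$$

Substitute $N_0=n-N_1-Z$ and use $m\ell(0)+\kappa n=(1+\kappa)mR(k)$. This gives

$$\mathbb EN_1\le mR(k)-\frac{\ell(0)\,mB(K,m)}{1+\kappa}-\frac\kappa{1+\kappa}\mathbb EZ.$$

At most $\delta\,\mathbb EZ$ late frauds are inspected in expectation, and $\delta\le\kappa/(1+\kappa)$. Therefore

$$\varepsilon\ge cB(K,m)\ge c\,\mathbb P(M=K).$$

Since $\delta<c_1e^{-L}$, (P2) gives $K+1>m+\sqrt{mL/3}$. Bounding the Poisson tail by a geometric series,

$$\delta<\mathbb P(M\ge K)\le\mathbb P(M=K)\,\frac{K+1}{K+1-m}.$$

As $L=O(m)$, it follows that $\varepsilon\ge c\delta\sqrt{L/m}\ge c\sqrt{mL}/\Lambda$. The function $mL$ increases in $m$ on $(0,\Lambda]$, so $\sqrt{mL}\ge c\log\Lambda$ in this range. This completes the blind converse, which also applies to aware fraudsters.

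### F.3 Timing by score

It remains to prove $\varepsilon\ge c\Lambda^{-2/3}$ for aware fraudsters. Call the last $\tau=\Lambda^{2/3}$ units of time the *window*. Define

$$g(u)=\Big(a+\frac\Lambda\tau\big(R'(u)-a\big)\Big)^+,\qquad g_0(u)=\frac{\Lambda R'(u)-\tau g(u)}{\Lambda-\tau}\in[0,a].$$

Give the time and quantile of each fraud the joint density $g(u)/\Lambda$ in the window and $g_0(u)/\Lambda$ before it. The quantile marginal is $R'$, so aware fraudsters can do this. A ring does so independently for each fraud, which produces a Poisson process.

Let $q(u)$ be the average of $\mathbb Ep_t(u)$ over the window, and put $d(u)=|q(u)-\mathbf 1\{u\le k\}|$. We have $g\ge a$ below $k$, $g\le a$ above $k$, and $\frac\tau\Lambda\int_0^k(g-a)=R(k)-ak$. Hence

$$R(k)-\varepsilon\le\frac a\Lambda\mathbb EN_0+\frac\tau\Lambda\int q\,(g-a)=\frac a\Lambda\mathbb EN_0+R(k)-ak-\frac\tau\Lambda\int|g-a|\,d(u)\,du.$$

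Let $Z$ be the unused budget, computed on the legitimate stream alone when $m=0$. Then $\mathbb EN_0=k\Lambda+m\varepsilon-\mathbb EZ$, and so

$$a\,\mathbb EZ+\tau\int|g-a|\,d(u)\,du\le(\Lambda+am)\varepsilon\le(1+a)\Lambda\varepsilon.\tag{13}$$

Let $J$ be the budget at the start of the window. Let $X$ count the arrivals of the Poisson stream in the window with $U\le k$. This variable is Poisson with mean at least $k\tau$, and it is independent of $J$.

The number of inspections in the window is $J-Z$. It differs from $X$ by at most the number of decisions that disagree with the rule $U\le k$. By (P1) and $m\le\Lambda$,

$$c_2\sqrt\tau\le\mathbb E|X-J|\le\mathbb EZ+\tau\int(1+g)\,d(u)\,du$$

for a constant $c_2>0$.

Fix $\zeta>0$. By (6), $|g-a|\ge\min\{a,c\zeta\}$ whenever $|u-k|\ge\zeta\tau/\Lambda$. Use $1+g\le1+a+|g-a|$ and (13), bounding $d$ by one on the remaining interval. We obtain

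$$c_2\sqrt\tau\le2(1+a)\,\zeta\,\frac{\tau^2}\Lambda+C_\zeta\Lambda\varepsilon.$$

Both $\sqrt\tau$ and $\tau^2/\Lambda$ equal $\Lambda^{1/3}$. Choosing $\zeta=c_2/(4(1+a))$ gives $\Lambda\varepsilon\ge c\Lambda^{1/3}$. ∎
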